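# Exact Polynomial-Size SDP Relaxations for Convex Polynomial Semidefinite Programs of Fixed Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimizing an SOS-convex polynomial subject to a linear matrix inequality is known to have an exact semidefinite linear programming (SDP) relaxation under a constraint qualification. That relaxation can fail for a polynomial that is merely convex. We show that, for rational data of any fixed degree, convexity alone suffices if one uses a different SDP. Given a convex polynomial objective, any number of convex polynomial constraints and a linear matrix inequality, we construct in polynomial time a single rational SDP with exactly the same optimal value. No SOS-convexity, curvature, compactness, attainment or constraint qualification is assumed. The SDP attains its value when that value is finite, and it yields the least-norm minimizer when a minimizer exists. We also obtain exact values for fractional programs with a convex numerator and a positive affine denominator, and we characterize minimizers by linear matrix inequalities. The construction is a reduction of the given instance. It is not a sum of squares relaxation or a representation of the feasible set, and it does not check convexity.

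**Key words.** Convex polynomials, semidefinite programming, exact relaxations, polynomial-time reductions, fractional programs.

## 1 Introduction

A nonlinear program is said to have an exact SDP relaxation if an associated semidefinite linear program has the same optimal value and attains it. Jeyakumar and Li [16] asked which nonlinear semidefinite programs have this property. Building on Helton and Nie [15] and Lasserre [17], they proved it for SOS-convex objectives and related fractional objectives, under a closed cone constraint qualification. Their relaxation is useful because, for fixed degree, it can be written down from the data in polynomial time.

Their relaxation fails, however, for a convex form that is not a sum of squares, even on the unit ball [16, Example 3.1]. Other results reach beyond SOS-convexity through curvature and compactness hypotheses. These include the finite convergence theorems in [11, 12, 17] and the representation theorems in [15, 22]. They do not provide an SDP of polynomial size for all convex data. Slot, Steurer and Wiedmer [23] showed that a convex polynomial can be minimized *approximately* over a polyhedron in polynomial time, and they list the complexity of the exact decision problem as unknown from degree four on. This leaves the question of whether exact convex polynomial optimization over linear matrix inequalities (LMIs) is harder than SDP.

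We show that it is not. All three contributions below concern rational data, a fixed degree bound, and polynomials that are convex on the whole space.

First, we construct in polynomial time an exact SDP relaxation of every convex polynomial semidefinite program (Theorem 3.1). The optimal value, which is in general irrational, is reproduced exactly, even when it is not attained. The main difficulty is that the Hessians may be singular at an optimum whose position is unknown. We add to each polynomial the squares of expressions that must vanish at that optimum. This gives a locally strongly convex majorant that touches the polynomial there. The idea is related to deflation for singular polynomial equations [18].

Second, we obtain exact SDP relaxations of fractional programs with a convex numerator and a positive affine denominator (Theorem 4.1). A positive concave denominator is allowed if the numerator is nonnegative on the feasible set.

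Third, we characterize optimality of a rational point by the feasibility of an LMI of polynomial size, with no constraint qualification. We also show that exact feasibility for these programs is polynomial-time equivalent to SDP feasibility.

The proofs use two auxiliary propositions. One locates an optimum to doubly exponential accuracy by solving polynomially many SDPs. The other encodes a sequence of SDPs in one LMI. It rests on Ramana's exact dual [19], and follows the use of duality to encode arithmetic in Tarasov and Vyalyi [24] and in Bodirsky, Loho and Skomra [7].

The paper is organized as follows. Section 2 collects the tools. Section 3 proves the exact relaxation theorem. Section 4 treats fractional programs, and Section 5 treats optimality and feasibility. The appendices, Sections 6 and 7, prove the two auxiliary propositions.

## 2 Preliminaries on Convex Polynomials and SDP Computations

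Throughout, $d$ is a fixed even degree bound, $\mathbb B$ is the closed Euclidean unit ball, and logarithms are to base 2. For a polynomial or a polynomial vector field, $\|\cdot\|$ is the sum of the moduli of the coefficients. We write $a\lesssim b$ if $a\le 2^{\pi}b$, where $\pi$ is a polynomial, depending only on $d$, in the numbers of variables and constraints. We write $a\approx b$ if $a\lesssim b\lesssim a$.

For a convex polynomial $f$ of degree at most $d$, let
$$D_x(u)=f(x+u)-f(x)-\nabla f(x)^Tu=\sum_{k=2}^dT_k(u),$$
where $T_k$ is a form of degree $k$. The *Jensen gap* of $f$ between $x$ and $y$ is $f(x)+f(y)-2f(\frac{x+y}2)$.

Part (i) of the first lemma is related to [1, Lemma 5]. Part (ii) is a form of the engulfing property in Monge–Ampère theory [14].

**Lemma 2.1.** *The following hold up to factors depending only on $d$.*

(i) *The numbers $D_x(u)$, $D_x(u)+D_x(-u)$, $\max_k|T_k(u)|$ and $\max_{k\text{ even}}|T_k(u)|$ are comparable.*

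(ii) *If $D_x(y-x)\le h$, then $D_x(u)+h$ and $D_y(u)+h$ are comparable for all $u$.*

(iii) *$D_x(y-x)$ is comparable with the Jensen gap between $x$ and $y$.*

*Proof.* Let $\varphi(s)=D_x(su)$, so that $\varphi''\ge0$. Each of
$$\varphi(1),\qquad \varphi(1)+\varphi(-1)=2\sum_{k\text{ even}}T_k(u),\qquad \varphi(1)-2\varphi(1/2)$$
is a weighted integral of $|\varphi''|$, and hence a norm of the polynomial $\varphi''$. Equivalence of norms gives (i) and (iii).

For (ii), put $\psi(s,t)=D_x(s(y-x)+tu)$. By convexity and (i), $0\le\psi\le C(h+D_x(u))$ on $[-1,1]^2$. A bound of the same form holds for the coefficients of $\psi$, and so for $D_y(u)=\psi(1,1)-\psi(1,0)-\partial_t\psi(1,0)$. By (iii), we may exchange $x$ and $y$. □

It follows that $W=\{u:D_x(u)=0\}$ is a subspace independent of $x$. It consists of those $u$ for which $\partial_uf$ is constant. Linear algebra therefore gives a decomposition
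$$f(x)=\tilde f(Ux)+w^Tx,\tag{2.1}$$
where the rows of $U$ are an orthonormal basis of $W^\perp$ and $\tilde f$ is strictly convex. For a strictly convex polynomial, the *sections* $\{u:D_x(u)\le h\}$ are compact.

A *type* is a list $k_1\le\dots\le k_n$ of even integers in $[2,d]$. There are at most $(n+1)^d$ types. Given a type, the variable $v_i$ has *weight* $1/k_i$, and weights of monomials are additive. The variables with $k_i=k$ form *block* $k$.

A vector field $\xi=\sum\xi_i\partial_i$ is *lowering* if each $\xi_i$ is an affine function of the variables of weight less than $1/k_i$. Such fields are graded by their *drop*, which is $1/k_i$ for $\partial_i$ and $1/k_i-1/k_j$ for $v_j\partial_i$.

**Lemma 2.2.** *Let all monomials of $P$ have weight one, and let $P>0$ away from the origin. Then $\xi\mapsto\xi P$ is injective on lowering fields. If $\|P\|\lesssim1$ and $P\gtrsim\sum v_i^{k_i}$, then $\|\xi P\|\gtrsim\|\xi\|$.*

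*Proof.* We prove the second claim. The first follows in the same way, with constants depending on $P$.

Let $\|\xi\|=1$, and choose $v\in\mathbb B$ with $|\xi(v)|\gtrsim1$. The integral curve $v(s)$ of $\xi$ through $v$ is a polynomial of degree at most $d$. By Markov's inequality, $\max_{[0,S]}|v(s)|\gtrsim S$. So we can choose $S\lesssim1$ such that $P(v(s))\ge P(v)+1$ for some $s\in[0,S]$. As $|v(s)|\lesssim1$ on $[0,S]$, we get $1\le\int_0^S|\xi P(v(s))|\,ds\lesssim\|\xi P\|$. □

**Definition 2.1. (SDP Computation)** *An SDP computation is an algorithm over the real numbers in the sense of [6], with rational constants and one extra operation. This operation returns the optimal value, in $[-\infty,+\infty]$, of an SDP whose data the algorithm has written down.*

In polynomially many steps such a computation can find the least-norm optimal solution of an SDP that has one, by minimizing first the norm and then each coordinate. It can extract roots of bounded order and compute singular value decompositions, since roots and largest eigenvalues are SDP values [4].

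It can also minimize a ratio $t/g(x)$, with $g$ affine, over the part of an LMI-defined set where $g>0$. For this, use the Charnes–Cooper substitution [9], and keep the homogenizing variable $\lambda$ positive by $\left(\begin{smallmatrix}\lambda&1\\1&\beta\end{smallmatrix}\right)\succeq0$.

For a form $T$ and a subspace $V$, let $\ker_r(T,V)\subset V$ be the span of right singular vectors for the $r$ smallest singular values of $u\mapsto\partial_u(T|_V)$. Here forms carry the Frobenius norm of symmetric tensors.

**Proposition 2.1. (High-Accuracy Minimization)** *Let $M=2^{2^T}$. Let $f_1,\dots,f_p$ be convex polynomials of degree at most $d$ and let $g$ be affine, all with real coefficients of modulus at most $M$. Let $K\subset M\mathbb B$ be nonempty and defined by an LMI, with $g\ge1/M$ on $K$. An SDP computation finds a point of $K$ that minimizes $\max_jf_j/g$ to within $1/M$. Its number of steps is polynomial in $T$ and the dimensions of the data.*

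**Proposition 2.2. (LMI Encoding)** *Fix an SDP computation. Given in unary its numbers of inputs and outputs and a bound on its steps, one can construct in polynomial time an LMI $A_a(z,w)\succeq0$ whose coefficient matrices are rational affine functions of the input $a$. For every real $a$ on which the computation halts within the bound, the solution set projects onto a single point $z$, namely the output.*

We end this section with a rule for choosing parameters. Let $L$ be the bit length of a rational input. Call a first-order formula over $\mathbb R$ *short* if it has integer coefficients, bounded degrees, a bounded number of quantifier alternations, and length polynomial in $L$. Quantifier elimination [3, Theorem 14.16] and Cauchy's root bound give the following.

**Lemma 2.3.** *Every nonzero boundary point of a subset of $\mathbb R$ defined by a short formula has modulus strictly between $2^{-2^{\pi(L)}}$ and $2^{2^{\pi(L)}}$. The polynomial $\pi$ depends only on the bounds in the definition of a short formula.*

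Thus, if a short formula holds for all sufficiently small $\varepsilon>0$, repeated squaring produces such an $\varepsilon$ in polynomially many steps. The same applies to sufficiently large parameters. By Proposition 2.2, the input–output relation of a polynomial-step SDP computation is short, so these formulas may refer to earlier computations. In Sections 3 and 4, a parameter that the computation chooses "small enough" or "large enough" is obtained by this rule. Such choices are nested only a bounded number of times.

## 3 Convex Polynomial Semidefinite Programming

Consider the model problem
$$(P)\qquad \inf_{x\in\mathbb R^n}\Big\{f_0(x):\ f_j(x)\le0\ (j=1,\dots,p),\quad F_0+\sum_{i=1}^nx_iF_i\succeq0\Big\},$$
where the $f_j$ are convex polynomials of degree at most $d$ and the $F_i$ are symmetric matrices. Let $K$ be the solution set of the LMI and let $X$ be the feasible set. The model of [16] has $p=0$ and $f_0$ SOS-convex.

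We begin with an example showing how the obstruction in [16] is removed.

**Example 3.1. (Repairing a Degenerate Minimum)** Let $f$ be a positive definite convex form of degree $d$ that is not a sum of squares [5]. Its Hessian vanishes at its minimizer $0$. Put
$$G=f+\sum_{2\le|\alpha|<d}(\partial^\alpha f/\alpha!)^2.$$
Then $G\ge f$ and $G(0)=f(0)$. The derivatives of order $d-1$ are linear forms whose only common zero is $0$, so $\nabla^2G(0)\succ0$. The same formula works for any translate of $f$, without knowledge of the minimizer.

Near a point with positive definite Hessian, moment functionals satisfy Jensen's inequality. The next lemma is a quantitative version of an argument from [15, 17].

**Lemma 3.1.** *Let $G(w)$ have degree at most $2d$, and let $\nabla^2G(0)$ have least eigenvalue $\mu>0$. Put $r=\min\{1,\mu/(C\|G\|)\}$, where $C$ is large and depends only on $d$. Let $\mathbb E$ be a linear functional on polynomials of degree at most $2d$ such that*
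$$\mathbb E\,s^2\ge0\quad(\deg s\le d),\qquad \mathbb E\,(r^2-w_i^2)s^2\ge0\quad(\deg s<d,\ \text{all } i).\tag{3.1}$$
*If $\mathbb E1=0$, then $\mathbb E=0$. If $\mathbb E1=1$, then $\mathbb EG\ge G(\mathbb Ew)$.*

*Proof.* The seminorm $|s|_{\mathbb E}=(\mathbb Es^2)^{1/2}$ satisfies $|w_is|_{\mathbb E}\le r|s|_{\mathbb E}$. With the Cauchy–Schwarz inequality, this gives the first claim.

For the second, put $v=\mathbb Ew$ and $V=\mathbb E|w-v|^2$. Then $|v_i|\le r$, and the same two inequalities give $|\mathbb E(w-v)^\alpha|\le(2r)^{|\alpha|-2}V$ for $2\le|\alpha|\le2d$. Taylor expansion at $v$ yields
$$\mathbb EG-G(v)\ge(\mu/2-C'r\|G\|)V\ge0,$$
where $C'$ depends only on $d$ and $C\ge2C'$. □

Conditions (3.1) are LMIs of polynomial size. They hold for evaluation at any point of $[-r,r]^{\dim w}$. We now extend Example 3.1 to an arbitrary point of an arbitrary strictly convex polynomial.

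**Lemma 3.2. (Models That Touch at an Unknown Point)** *Given a strictly convex polynomial $f$ of degree at most $d$ and a point $\hat y$, a polynomial-step SDP computation produces a lifted LMI description of a set $\mathcal M\subset\operatorname{epi}f$ that is closed under increasing the last coordinate. For every $y$ and every $\hat y$ sufficiently close to $y$, there is a constant $C$ such that*
$$(x,\ f(x)+C|x-y|^2)\in\mathcal M\quad\text{for all }x\text{ near }y.\tag{3.2}$$

*Proof.* **Construction.** Let $\hat T_l$ be the Taylor forms of $f$ at $\hat y$. For each type $k$, put
$$\hat V_2=\mathbb R^n,\qquad \hat V_{l+2}=\ker_r(\hat T_l,\hat V_l),\quad r=\#\{i:k_i>l\}.$$
Let $E$ be an orthogonal matrix whose columns with $k_i\ge l$ span $\hat V_l$. Let $N$ be a matrix of new variables, with $N_{ij}=0$ unless $k_i<k_j$. Let $\Psi(x,N)$ be the vector of coefficients of the monomials of degree at least two and weight less than one in
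$$v\mapsto f(x+E(I+N)v).$$
Put $G_k(x,N)=f(x)+|\Psi(x,N)|^2$. This polynomial has degree at most $2d$.

Discard $k$ unless $\nabla^2G_k(\hat y,0)\succ0$. For each remaining $k$, let $\mathbb E_k$ range over the functionals (3.1) for $G_k$, centered at $(\hat y,0)$. Define
$$\mathcal M=\Big\{\Big(\sum_k\mathbb E_kx,\ t\Big):\ \sum_k\mathbb E_k1=1,\quad t\ge\sum_k\mathbb E_kG_k\Big\}.$$
Lemma 3.1, the inequality $G_k\ge f$ and the convexity of $f$ give $\mathcal M\subset\operatorname{epi}f$.

**The type at $y$.** For even $l$, let $V_l=\{u:D_y(su)=O(s^l)\text{ as }s\to0\}$. These sets are subspaces by convexity, and $V_{d+2}=\{0\}$ by strict convexity. Let $k$ be the type with $\dim V_l=\#\{i:k_i\ge l\}$. Call a basis $(e_i)$ *adapted* if the vectors with $k_i\ge l$ span $V_l$ for each $l$.

In an adapted basis, convexity gives $D_y(\sum v_ie_i)=O(\sum v_i^{k_i})$ near $0$. So this polynomial has no monomial of weight less than one. Its part $P$ of weight one is a limit of weighted rescalings, and is therefore convex and nonnegative.

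By Lemma 2.1, the zero set of $P$ is a subspace. It is invariant under weighted dilations, so it is the sum of its intersections with the blocks. On block $l$ we have $P=T_l$. This form has no nontrivial zero there, because vanishing orders of $D_y(su)$ are even. Hence $P>0$ away from the origin.

A monomial of degree $l$ on $V_l$ has weight at most one, with equality only if it involves block $l$ alone. Thus $T_l|_{V_l}$ is a positive definite form in block $l$, and $u\mapsto\partial_u(T_l|_{V_l})$ has kernel $V_{l+2}$. By induction on $l$, the subspaces computed for this type satisfy $\hat V_l\to V_l$ as $\hat y\to y$.

**The Hessian.** Suppose that $E$ is adapted, so that $\Psi(y,0)=0$. We claim that $\nabla^2G_k(y,0)\succ0$. This matrix is positive semidefinite. A null vector $(\dot x,\dot N)$ satisfies $\dot x\in V_4$ and $d\Psi(\dot x,\dot N)=0$.

The corresponding variation of $f(y+Ev)$ is obtained by applying the lowering field $\xi(v)=E^{-1}\dot x+\dot Nv$. Suppose that $\xi\ne0$, and let $\xi_0$ be its nonzero component of largest drop $\beta$. Modulo affine functions, the part of weight $1-\beta$ of the variation is $\xi_0P$. Since $d\Psi=0$, the polynomial $\xi_0P$ is affine.

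The quadratic part of $P$ involves only block 2. The vector $\xi_0(0)$ has no entry in that block, because $\dot x\in V_4$. So the affine part of $\xi_0P$ is zero as well. Hence $\xi_0P=0$, which contradicts Lemma 2.2.

**Conclusion.** Take any sequence $\hat y\to y$, and pass to a subsequence along which $E$ converges. Its limit is adapted. By the claim, the type $k$ is eventually retained, and the radius in Lemma 3.1 stays bounded away from zero.

Each $E^{-1}V_l$ is eventually a graph over the coordinates with $k_i\ge l$. So there are matrices $N^*\to0$ of the allowed form for which $E(I+N^*)$ is adapted. Then $\Psi(y,N^*)=0$, and $(y,N^*)$ eventually lies in the interior of the box of Lemma 3.1. Evaluation at $(x,N^*)$ gives (3.2). Since every sequence has such a subsequence, (3.2) holds for all $\hat y$ close to $y$. □

**Theorem 3.1. (Exact SDP Relaxation)** *Fix $d$. There is a deterministic polynomial-time algorithm, in the Turing model, with the following property. Given (P) with rational data and convex polynomials $f_0,\dots,f_p$ of degree at most $d$, it outputs a rational LMI $A(\mu,x,w)\succeq0$ such that*
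$$\inf(P)=\sup\{\mu:\ A(\mu,x,w)\succeq0\}.$$
*The equality includes the values $\pm\infty$, and the supremum is attained when it is finite. If (P) has a minimizer, then the $x$-component of every solution of the LMI is the least-norm minimizer of (P).*

*Proof.* Put $v=\inf(P)$. In Steps 1 to 4 we find $v$ by a polynomial-step SDP computation. These steps also apply when the data are outputs of an earlier such computation.

**Step 1: Infinite values.** Choose $R$ large enough that $X$ is empty or meets $R\mathbb B$. If $K\cap R\mathbb B$ is empty, so is $X$. Otherwise, consider the minimum of $\max\{0,f_1,\dots,f_p\}$ on $K\cap R\mathbb B$. It is zero exactly when $X\ne\emptyset$. If it is positive, Lemma 2.3 bounds it from below. So Proposition 2.1 decides feasibility.

To decide whether $v=-\infty$, add the constraint $f_0\le-R'$ with $R'$ large enough, and test feasibility again. From now on, $v$ is finite.

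**Step 2: Approximation.** For any computed $\varepsilon>0$, we can find $\hat x$ such that some $x\in X$ satisfies
$$|x-\hat x|\le\varepsilon,\qquad |f_0(x)-f_0(\hat x)|\le\varepsilon,\qquad f_0(x)\le v+\varepsilon.\tag{3.3}$$
Indeed, choose $R$ large enough that $\min_{X\cap R\mathbb B}f_0\le v+\varepsilon$. Consider the $1/\Lambda$-minimizers of $f_0+\Lambda\max\{0,f_1,\dots,f_p\}$ on $K\cap R\mathbb B$. By compactness, they approach the set of minimizers of $f_0$ on $X\cap R\mathbb B$ as $\Lambda\to\infty$. Choose $\Lambda$ large enough and apply Proposition 2.1.

**Step 3: Essential constraints.** For $j\ge1$ and $\sigma>0$, let
$$v_j(\sigma)=\inf\{f_0(x):x\in X,\ f_j(x)\le-\sigma\}.$$
Call $j$ *essential* if $v_j(\sigma)>v$ for all $\sigma>0$, and let $J$ be the set of essential indices. Choose $\sigma$ small enough that $v_j(\sigma)=v$ for all $j\notin J$. Then choose $\varepsilon$ small enough that $v_j(\sigma)>v+5\varepsilon$ for all $j\in J$.

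By (3.3), the number $\hat v=f_0(\hat x)+2\varepsilon$ lies in $[v+\varepsilon,v+4\varepsilon]$. So $j\notin J$ exactly when the system $x\in X$, $f_j\le-\sigma$, $f_0\le\hat v$ is feasible. Step 1 therefore determines $J$.

We next show that
$$\inf\{f_0(x):x\in K,\ f_j(x)\le0\ (j\in J)\}=v.\tag{3.4}$$
By averaging, (P) has a minimizing sequence $x_l$ with $f_j(x_l)\le-\sigma/p$ for all inessential $j$. Suppose that $x'$ is feasible in (3.4) and $f_0(x')<v$. For a small fixed $\theta>0$, the points $(1-\theta)x_l+\theta x'$ lie in $X$ and eventually have value below $v$. This contradiction proves (3.4).

For $j\in J$, we have $f_j\to0$ along every minimizing sequence. Midpoints of two minimizing sequences again form a minimizing sequence. Hence, for $j\in J\cup\{0\}$, the Jensen gap of $f_j$ between $\varepsilon$-optimal feasible points tends to zero uniformly with $\varepsilon$.

Write $f_j(x)=\tilde f_j(U_jx)+w_j^Tx$ as in (2.1). By Lemma 2.1(iii), $U_jx$ is bounded on nearly optimal points. By strict convexity, it converges to one and the same point $y_j$ along every minimizing sequence.

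The points $y_j$ are defined by short formulas, and (3.2) is a short condition. So we may choose $\varepsilon$ small enough that the set $\mathcal M_j$, produced by Lemma 3.2 from $\tilde f_j$ and $U_j\hat x$, satisfies (3.2) at $y_j$.

**Step 4: The exact value.** Let $Q$ be the set of pairs $(x,t)$ such that
$$x\in K,\qquad (U_0x,\ t-w_0^Tx)\in\mathcal M_0,\qquad (U_jx,\ -w_j^Tx)\in\mathcal M_j\quad(j\in J).$$
Minimizing $t$ over $Q$ is an SDP. By (3.4), its value is at least $v$.

For the converse, choose $x^\circ\in X$ with $f_j(x^\circ)<0$ for every constraint that is not identically zero on $X$. If $j\in J$ and $f_j$ vanishes on $X$, strict convexity gives $U_jx=y_j$ on $X$. The corresponding condition in $Q$ then holds on all of $X$.

Let $x_l$ be a minimizing sequence, and put $x_l^\theta=(1-\theta)x_l+\theta x^\circ$. For $j\in J\cup\{0\}$, we have $U_jx_l^\theta=y_j+O(\theta)+o(1)$ as $l\to\infty$. So the error term in (3.2) is $O(\theta^2)+o(1)$. Each remaining constraint has slack at least $\theta|f_j(x^\circ)|$. Thus, for small $\theta$ and large $l$,
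$$\big(x_l^\theta,\ f_0(x_l^\theta)+O(\theta^2)+o(1)\big)\in Q.\tag{3.5}$$
Letting $l\to\infty$ and then $\theta\to0$ shows that the SDP has value exactly $v$.

**Step 5: The minimizer.** Step 1 decides whether $X\cap\{f_0\le v\}$ is nonempty. If it is, apply Steps 2 to 4 to the minimization of $|x|^2$ over this set, and let $x^*$ be the unique solution. Now $y_j=U_jx^*$, so $(x^*,|x^*|^2)$ is optimal in Step 4. By (3.4) and the strict convexity of $|x|^2$, every optimal solution of that SDP has $x=x^*$. So the computation finds $x^*$.

**Step 6: One SDP.** Let the computation output $v$, $x^*$ and two bits $a$ and $b$, which indicate $v=+\infty$ and $v=-\infty$. An infinite or undefined output is replaced by zero. To the LMI of Proposition 2.2, add
$$b=0,\qquad \mu\le v+s,\qquad \begin{pmatrix}a&s\\s&\beta\end{pmatrix}\succeq0.$$
The last condition forces $s=0$ if $a=0$, and leaves $s$ free if $a=1$. The resulting LMI has the stated properties. □

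**Remark 3.1. (Scope of the Theorem)** The algorithm of Theorem 3.1 solves no SDP. It only writes down the LMI that encodes Steps 1 to 5. The size of this LMI depends on the bit length of the data, with a large exponent depending on $d$, and we do not propose it as a numerical method. Convexity is an assumption on the input, and testing it is NP-hard [2].

## 4 Fractional Semidefinite Programming

We now turn to ratios, keeping the feasible set $X$ of (P).

**Theorem 4.1. (Exact SDP Relaxation for Fractional Programs)** *Under the assumptions of Theorem 3.1, let $g$ be an affine function with rational coefficients that is positive on $X$. One can construct in polynomial time a rational SDP whose optimal value is $\inf_Xf_0/g$. This value is attained by the SDP when it is finite.*

*Proof.* By Step 6, it suffices to find $v=\inf_Xf_0/g$ by a polynomial-step SDP computation. Step 1 detects infinite values, using the constraint $f_0+R'g\le0$. Suppose that $v$ is finite.

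Apply the argument of Step 2 to $(f_0+\Lambda\max\{0,f_1,\dots,f_p\})/g$ on $K\cap R\mathbb B\cap\{g\ge1/R\}$. For any computed $\varepsilon'>0$, it gives a number $r\in[v-\varepsilon',v]$.

Put $\varphi=f_0-vg$ and $v'=\inf_X\varphi\ge0$. Define $J$, $y_j$, $\sigma$ and $\varepsilon$ as in Step 3, for the objective $\varphi$. Although $v$ has not been computed, it is defined by a short formula, so these choices are available.

The computed polynomial $\hat\varphi=f_0-rg$ satisfies $\hat\varphi\ge\varphi$ on $X$, and tends to $\varphi$ pointwise as $\varepsilon'\to0$. Choose $\varepsilon'$ small enough that its infima over $X$ and over the nonempty sets $X\cap\{f_j\le-\sigma\}$ exceed those of $\varphi$ by less than $\varepsilon$. Run Step 2 and the tests of Step 3 with $\hat\varphi$. Then $\hat v\in[v'+\varepsilon,v'+5\varepsilon]$, so the tests still determine $J$. Also, $\hat x$ is within $\varepsilon$ of a feasible $2\varepsilon$-minimizer of $\varphi$. For $\varepsilon$ small enough, we thus obtain sets $\mathcal M_j$ that satisfy (3.2) at $y_j$.

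Form $Q$ as in Step 4, with the decomposition (2.1) of $f_0$. We claim that
$$v=\inf\{t/g(x):(x,t)\in Q,\ g(x)>0\}.$$
The right side is an SDP value, so the claim completes the proof. By (3.4), we have $t-vg(x)\ge\varphi(x)\ge v'\ge0$ on $Q$. Hence the right side is at least $v$.

For the converse, fix $e>0$. There is a minimizing sequence $x_l$ for $\varphi$ with $\limsup(\varphi-eg)(x_l)\le0$. If $v'=0$, any minimizing sequence will do. If $v'>0$, take $z_l\in X$ with $\varphi(z_l)/g(z_l)\to0$, so that $g(z_l)\to\infty$. Form convex combinations of any minimizing sequence with $z_l$, giving $z_l$ the weight $v'/(eg(z_l))$. The new sequence is still minimizing, and it has $g\ge v'/e$.

Choose $x^\circ$ as in Step 4 and, in addition, with $(\varphi-eg)(x^\circ)<0$. This is possible by moving it towards a point of $X$ with ratio below $v+e$. The points (3.5) have $g>0$ and satisfy
$$t-(v+e)g\le\theta(\varphi-eg)(x^\circ)+O(\theta^2)+o(1).$$
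This is negative for small $\theta$ and large $l$, which proves the claim. □

**Corollary 4.1. (Concave Denominators)** *Theorem 4.1 remains true if $g$ is a concave polynomial of degree at most $d$ with rational coefficients, provided that $g>0$ and $f_0\ge0$ on $X$.*

*Proof.* Minimize $f_0(x)/s$ subject to $x\in X$, $s-g(x)\le0$ and $\left(\begin{smallmatrix}s&1\\1&\beta\end{smallmatrix}\right)\succeq0$. □

## 5 LMI Characterizations of Optimality and Feasibility

The sum of squares characterization of minimizers in [16] needs SOS-convexity and a normal cone condition. For rational data, a different LMI needs neither.

**Corollary 5.1. (Characterization of Optimality)** *Consider a problem as in Theorem 3.1, Theorem 4.1 or Corollary 4.1, and let $\bar x\in\mathbb Q^n$. One can construct in polynomial time a rational LMI for which the following statements are equivalent.*

(i) *The point $\bar x$ is a minimizer.*

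(ii) *The LMI is feasible.*

*Proof.* An SDP computation finds the optimal value and outputs a bit that says whether $\bar x$ is feasible and attains it. Apply Proposition 2.2 and require the bit to be 1. □

**Corollary 5.2. (Equivalence with SDP Feasibility)** *Fix $d$. Deciding feasibility of (P), for rational data and polynomials of degree at most $d$ that are promised to be convex, is polynomial-time many-one equivalent to deciding feasibility of a rational LMI.*

*Proof.* Encode Step 1 in the same way. For the converse, take $p=0$. □

## 6 Appendix: High-Accuracy Minimization

In this section we prove Proposition 2.1. We may assume that $T\ge n+p$. Increase $d$ by 2 and add $M^{-d-3}|x|^d$ to each $f_j$. This makes each $f_j$ strictly convex and changes the objective on $K$ by at most $M^{-2}$. Fix a minimizer $x^*$ of the modified problem, with value $v^*$.

A *state* for one of the polynomials $f=f_j$ is a triple $(c,h,B)$ with
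$$D_c(x^*-c)\le h,\qquad \mathbb B\subset\{u:D_c(Bu)\le h\}\subset\nu\mathbb B,$$
where $\nu=C_dn^2$. We call $h$ its *height*, and write $u=B^{-1}(x-c)$ and $\Phi(u)=D_c(Bu)/h$. Note that $\|\Phi\|\lesssim1$.

Suppose that a section lies between $2^{-r}\mathbb B$ and $2^r\mathbb B$ in known coordinates. The shallow-cut ellipsoid method finds concentric inner and outer ellipsoids with ratio $O(n^{3/2})$, in a number of steps polynomial in $n$ and $r$ [13, Section 4.6]. Sections are symmetric up to a constant factor by Lemma 2.1(i), so this gives a matrix $B$ as above. We call this *rounding*.

With $R=M^{2d+4}$ and $H=2M^{-d-3}R^d$, the triple $(0,H,RI)$ is a state for every $f_j$. All later heights will be $h=2^{-t}$ with $t$ in the interval $I_0=[-\log H,\,3\log M]$, whose length is $2^{O(T)}$.

We first show that the sections at $x^*$ follow only a few scaling laws. With $T_k$ the Taylor forms of $f$ at $x^*$, put
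$$N_t(u)=\max_{k\text{ even}}(2^t|T_k(u)|)^{1/k}.$$
By Lemma 2.1, $N_t$ is within a constant factor of the gauge of the section of height $2^{-t}$, and hence of a norm.

**Lemma 6.1. (Few Scaling Intervals)** *The interval $I_0$ splits into $O(n)$ intervals $[a,b]$. Each has a type $k$ and a basis $(e_i)$ such that*
$$N_t\Big(\sum_iv_ie_i\Big)\approx\max_i2^{t/k_i}|v_i|\qquad(t\in[a,b]).$$

*Proof.* For a basis $e$ with $|\det e|=1$, let $\varphi_e(t)=\sum_i\log N_t(e_i)$. This function is convex and piecewise affine. Its slopes lie in $[0,n/2]$ and are multiples of $\gamma=1/d!$. Put $V=\inf_e\varphi_e$.

By John's theorem, $N_t$ is within a factor $O(\sqrt n)$ of a Euclidean norm. Two Euclidean norms have a common orthogonal basis. By Hadamard's inequality, for any two values of $t$ there is therefore one basis with $\varphi_e\le V+\beta$ at both, where $\beta=C_dn\log(n+1)$. It follows that the convex envelope $\tilde V$ of $V$ on $\mathbb R$ satisfies $V-\beta\le\tilde V\le V$. In particular, its slopes lie in $[0,n/2]$.

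Split $I_0$ into $O(n)$ intervals $[a,b]$, on each of which the slopes of $\tilde V$ lie in some $[s,s+\gamma/4]$. Put $\Lambda=8\beta/\gamma$. For $a+2\Lambda<t\le b$, take a basis that is $\beta$-optimal at $a$ and $t$. Then $\varphi_e\ge\tilde V$ everywhere, and $\varphi_e\le\tilde V+2\beta$ at $a$ and $t$. By convexity, the slopes of $\varphi_e$ on $(a+\Lambda,t-\Lambda)$ lie in $[s-\gamma/4,s+\gamma/2]$. This range contains only one multiple $s_0$ of $\gamma$. Hence
$$V(t)=V(a)+s_0(t-a)+O(n\Lambda)\qquad(t\in[a,b]).$$

Use the basis for $t=b$. It is $O(n\Lambda)$-optimal throughout $[a,b]$. Each convex summand $\log N_t(e_i)$ is affine on $[a+\Lambda,b-\Lambda]$, with some slope $1/k_i$. If $b-a\le2\Lambda$, use instead a basis that is $\beta$-optimal at $a$, and any type.

Let $u=\sum v_ie_i$ with $v_i\ne0$. Replacing $e_i$ by $u/v_i$ preserves the determinant, so near-optimality gives $N_t(u)\gtrsim|v_i|N_t(e_i)$. The triangle inequality gives the matching upper bound. Finally, rescale and reorder the $e_i$. □

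The next lemma gives a model of $f$ that remains accurate at $x^*$ well below the current height.

**Lemma 6.2. (Frames)** *From a state of height $h=2^{-t}$, a polynomial-step SDP computation produces the following data, called a frame:*

- *affine coordinates $(y,z)$ such that the change from $u$ and its inverse have coefficients $\lesssim1$;*
- *a function $q=\sum z_i^{k_i}$, with even exponents $4\le k_i\le d$;*
- *a function $\psi=y^TQy+\text{affine}$, with $Q\approx I$, and a number $0\le\eta\lesssim1$.*

*For a known $\kappa\lesssim1$, they satisfy*
$$\psi+q/\kappa-\eta\le f/h\le\psi+\kappa q+\eta\qquad(|u|\le2\nu).\tag{6.1}$$
*If $t$ lies in the interval $[a,b]$ of Lemma 6.1, then, with $\theta=1/(d\cdot d!)$,*
$$\eta+q(x^*)\lesssim\rho:=2^{-\min\{b-t,\ \theta(t-a)\}}.\tag{6.2}$$

*Proof.* **Testing a candidate.** Below we compute a candidate type and candidate coordinates, with $y$ as block 2. Write
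$$\Phi=\text{affine}+y^TQy+P(z)+\Xi,$$
where $P$ consists of the terms of weight one in $z$ alone, and $\Xi$ contains all remaining terms. Let $\rho'$ be the least number with the following property. A coefficient of $\Xi$ has modulus at most $\rho'^{\,1-\omega}$ if its monomial involves only $z$ and has weight $\omega<1$, and at most $\rho'$ otherwise.

Accept the candidate if the coordinate change and its inverse have coefficients at most $\kappa_1$ in modulus, and $\rho'\le1/\kappa_2$. Here $\kappa_1\lesssim1$ is the bound obtained below, and $\kappa_2\lesssim1$ is then chosen large.

By Lemma 2.1(i) and (ii), $y^TQy+P+\Xi\gtrsim1$ on the unit sphere of the new coordinates. Since $\Xi$ is small, $Q\approx I$ and $P\approx q$. A monomial in $z$ of weight $\omega$ has modulus at most $q^\omega$. So Young's inequality gives $|\Xi|\le P/2+\eta$ for $|u|\le2\nu$, with $\eta\approx\rho'$. This proves (6.1) for an accepted candidate.

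If the candidate is rejected, or its computation breaks down, take $y=u$, $Q=I$, $q=0$ and $\eta\approx1$. Then (6.1) again holds. In both cases $\eta+q(x^*)\lesssim1$. It remains to show, when $\rho$ is below a suitable threshold $\gtrsim1$, that the candidate has coordinate changes $\lesssim1$ and satisfies $\rho'+q(x^*)\lesssim\rho$. In the rest of the proof, $O(\rho)$ denotes terms with coefficients $\lesssim\rho$.

**The structure at $x^*$.** Put $\Phi^*(v)=D_{x^*}(\sum2^{-t/k_i}v_ie_i)/h$. By Lemmas 2.1 and 6.1, the affine change between $u$ and $v$ has coefficients $\lesssim1$ in both directions. Under this change, $\Phi$ and $\Phi^*$ differ by an affine function.

Lemma 6.1 at scale $s\in[a,b]$ shows that a coefficient of $\Phi^*$ of weight $\omega$ is $\lesssim2^{(t-s)(1-\omega)}$. Taking $s=b$ and $s=a$, we see that it is $\lesssim\rho^{1-\omega}$ for $\omega\le1$, and $\lesssim\rho^d$ for $\omega>1$. As $\Phi^*\gtrsim1$ on the unit sphere, its part of weight one is $\approx\sum v_i^{k_i}$.

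We now use the argument of Glaeser's inequality [10]. Let $v,v',e\in\mathbb B$, with $e$ in block 2. The polynomial $s\mapsto v'^T\nabla^2\Phi^*(v+se)v'$ is nonnegative. Its constant term is $\lesssim1$. Its coefficients of order at least two come from monomials of weight greater than one, so they are $\lesssim\rho^d$. Evaluation at $s=\pm1/\rho$ shows that its linear coefficient is $\lesssim\rho$ in modulus. Thus all terms of $\Phi^*$ of degree at least three that involve block 2 are $O(\rho)$.

Completing the square in block 2 gives coordinates $(y^*,z^*)$ in which
$$\Phi^*=y^{*T}Q^*y^*+r^*(z^*)+O(\rho).\tag{6.3}$$
Here $r^*$ has only weights $\omega\le1$, with coefficients $\lesssim\rho^{1-\omega}$.

**Finding the type.** Round the section at $c$ of height $2^\Gamma h$, obtaining $B'$. Since $\rho$ is small, $t-\Gamma\ge a$. So the singular values of $B'^{-1}B$ are $\approx2^{-\Gamma/k_i}$, with constants independent of $\Gamma$. For a sufficiently large polynomial $\Gamma$, they determine the type.

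**Finding the blocks.** Let $E_l$ be the space of directions spanned by the blocks at most $l$ in the coordinates $(y^*,z^*)$. Let $\Phi_l$ be the homogeneous part of $\Phi$ of degree $l$. A monomial of weight at most one with at least $l$ factors from these blocks has exactly $l$ factors, all from block $l$. So, by (6.3), $\Phi_l|_{E_l}$ equals, up to $O(\rho)$, a form in block $l$ that is $\approx|\cdot|^l$. The derivative map of that form has kernel $E_{l-2}$, and its other singular values are $\gtrsim1$.

Compute $\hat E_d=\mathbb R^n$ and $\hat E_{l-2}=\ker_r(\Phi_l,\hat E_l)$, with $r=\dim E_{l-2}$. By downward induction, $\hat E_l$ is within $O(\rho)$ of $E_l$. Take orthonormal coordinates $(y,z)$ adapted to these subspaces. Up to $O(\rho)$, a starred coordinate in block $l$ is then an affine function of the new blocks at least $l$.

Let $\mathcal G$ be the group of maps $\mathrm{id}+\xi$, where $\xi$ is a lowering field in $z$. We have shown that $z^*=A_0\Theta_*^{-1}(z)+O(\rho)$, with $A_0$ block diagonal and $\Theta_*\in\mathcal G$. Both maps and their inverses have coefficients $\lesssim1$. Complete the square in $y$ in the quadratic part of $\Phi$. By (6.3),
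$$\Phi=\text{affine}+y^TQy+r^*(A_0\Theta_*^{-1}(z))+O(\rho).$$
Let $r$ consist of the terms of $\Phi$ in $z$ alone of weight at most one, modulo affine functions. Its part $P$ of weight one is $\approx q$. The coefficients of $r\circ\Theta_*$ of weight $\omega$ are $\lesssim\rho^{1-\omega}$.

**Finding the center.** Call such a polynomial $r$ *normal* if its part of weight less than one is orthogonal, coefficientwise, to $\xi P$ for every lowering $\xi$. The polynomials $\xi P$ have no affine terms, since all monomials of $P$ have degree at least four. If $\xi_0$ is the nonzero component of $\xi$ of least drop, then
$$r\circ(\mathrm{id}+\xi)-r=\xi_0P+\text{terms of lower weight}.$$
By Lemma 2.2, there is therefore a unique $\Theta\in\mathcal G$ for which $r\circ\Theta$ is normal. It is found by solving one least squares problem for each drop, in increasing order. The number of drops is bounded, so $\Theta$ and $\Theta^{-1}$ have coefficients $\lesssim1$. The candidate coordinates are $(y,\Theta^{-1}(z))$.

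Let $\Delta$ be the dilation $z_i\mapsto\rho^{1/k_i}z_i$. The polynomial $\rho^{-1}r\circ\Theta_*\circ\Delta$ has coefficients $\lesssim1$. So it is normalized by some $\Theta'\in\mathcal G$ with coefficients $\lesssim1$. This rescaling preserves normality, and conjugation by $\Delta$ preserves $\mathcal G$. Uniqueness gives
$$\Theta=\Theta_*\Delta\Theta'\Delta^{-1}.$$
Hence $r\circ\Theta$ has coefficients $\lesssim\rho^{1-\omega}$, so that $\rho'\lesssim\rho$. At $x^*$ we have $\Theta_*^{-1}(z)=O(\rho)$. The $i$th entry of $\Theta^{-1}(z)$ is therefore $\lesssim\rho^{1/k_i}$ in modulus, and $q(x^*)\lesssim\rho$. □

The algorithm works in rounds. Each index $j$ has a state and is in *cut mode* or *frame mode*. Initially all indices are in cut mode. The set
$$K'=\{x\in K:|u_j|\le\nu\text{ for all }j\}$$
contains $x^*$. For $j$ in frame mode, put
$$f_j^\pm=h_j(\psi_j+\kappa^{\pm1}q_j\pm\eta_j),\qquad b_j=h_j(\eta_j+q_j(x^*)).$$
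For $j$ in cut mode, $f_j^-$ will be a maximum of tangents of $f_j$, and we put
$$f_j^+=f_j^-+\delta h_j,\qquad b_j=\delta h_j.$$
The number $\delta\in(0,1)$, with $\delta\gtrsim1$, is fixed at the end. All the functions $f_j^\pm$ are convex and have LMI representations of polynomial size [4].

**Lemma 6.3.** *A polynomial-step SDP computation finds the tangents, a point $\tilde x\in K'$ and a number $\tau$ such that*

(a) *$f_j(\tilde x)\le\tau g(\tilde x)$ for all $j$;*

(b) *no $x\in K'$ has $f_j^+(x)<\tau g(x)$ for all $j$.*

*Proof.* In cut mode, write $f_j=\ell_j+h_j\Phi_j(u_j)$, where $\ell_j$ is the tangent at $c_j$. Take $S\lesssim1$ with $S\ge1+\Phi_j$ on $\nu\mathbb B$. For $x\in K'$ and $s_j\in[0,S]$, let $\Upsilon(x,s)$ be the maximum of the numbers $\ell_j(x)+h_js_j$ (cut mode) and $f_j^+(x)$ (frame mode), divided by $g(x)$. Minimizing $\Upsilon$ with all $s_j=S$ gives a first pair $(\tilde x,\tau)$ satisfying (a). If no index is in cut mode, it also satisfies (b).

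Otherwise, run the ellipsoid method in the variables $\zeta=(u_j,s_j)$ of the indices in cut mode. Start from a ball of radius $\lesssim1$ that contains the unit neighborhood of their range. Choose $\delta'\gtrsim1$ so small that $\Phi_j(u_j)-s_j$ and its linearizations vary by less than $\delta/2$ over distance $\delta'$ near this ball. Centers outside the ball are cut off. At any other center $\bar\zeta$ there are two cases.

If $\Phi_j(\bar u_j)>\bar s_j-\delta/2$ for some $j$, record the tangent at $\bar u_j$. Cut through $\bar\zeta$ with the gradient of $\Phi_j(u_j)-s_j$.

If not, minimize $\Upsilon$ subject to $|\zeta-\bar\zeta|\le\delta'$. Any solution satisfies (a) with its own value of $\Upsilon$. Update $(\tilde x,\tau)$ if that value is better. Stop if $\tau=\min\Upsilon$. Otherwise $\{\Upsilon\le\tau\}$ is the closure of $\{\Upsilon<\tau\}$, so its projection to $\zeta$ is at distance at least $\delta'$ from $\bar\zeta$. The nearest point gives a cut through $\bar\zeta$ that keeps the $\delta'$-neighborhood of this projection.

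Stop also when the ellipsoid has less volume than a $\delta'$-ball. This takes polynomially many steps. Let $f_j^-$ be the maximum of $\ell_j$ and the recorded tangents.

Suppose that $x$ violates (b). Put $s_j=(f_j^+(x)-\ell_j(x))/h_j\in[0,S]$. Then $\Upsilon(x,s)<\tau$, and the $\delta'$-ball around the corresponding $\zeta$ survives every cut. This contradicts both stopping rules. □

*Proof of Proposition 2.1.* In each round, apply Lemma 6.3 and compute
$$\sigma_j=\max\{\tau g(x)-f_j^-(x):x\in\Omega\},\qquad \Omega=\{x\in K':f_i^-\le\tau g\text{ for all }i\}.$$
At both $x^*$ and $\tilde x$ we have $f_j\le\tau g$. So $\sigma_j\ge(\tau-v^*)g(x^*)$. If some $\sigma_j\le M^{-3}$, stop and return $\tilde x$, which has the required accuracy.

The midpoint of $x^*$ and $\tilde x$ lies in $\Omega$, so the Jensen gap of $f_j$ between them is at most $2\sigma_j$. By Lemma 2.1, there is a constant $C\ge1$ such that, for $f_j$,
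$$D_{\tilde x}(x^*-\tilde x)\le C\sigma_j.\tag{6.4}$$
Likewise, the Jensen gap of $f_j^-$ between any two points of $\Omega$ is at most $2\sigma_j$. In frame mode, Lemma 2.1 applied to each $z_i^{k_i}$ gives $h_j\sum_i(z_i(x')-z_i(x^*))^{k_i}\lesssim\sigma_j$ for $x'\in\Omega$. Hence
$$h_jq_j\big((1-\lambda)x^*+\lambda x'\big)\lesssim h_jq_j(x^*)+\lambda^4\sigma_j\qquad(0\le\lambda\le1).\tag{6.5}$$

We claim that some index, which we call *limiting*, satisfies $\sigma_j\le\kappa_3b_j$, where $\kappa_3\lesssim1$ is independent of $\delta$. Let $x'$ be the average of maximizers defining the $\sigma_j$, and put $x=(1-\lambda)x^*+\lambda x'$. Concavity and (6.5) give
$$(\tau g-f_j^-)(x)\ge\lambda\sigma_j/p,\qquad (f_j^+-f_j^-)(x)\lesssim b_j+\lambda^4\sigma_j.$$
Choose $\lambda\gtrsim1$ small and then $\kappa_3$ large. If no index were limiting, $x$ would violate Lemma 6.3(b). This proves the claim. The algorithm does not need to know which index is limiting.

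Set $\delta=2^{-\Gamma'}/(C\kappa_3)$, with $\Gamma'$ chosen below. End the round in one of two ways.

(A) If some $j$ in cut mode has $C\sigma_j\le2^{-\Gamma'}h_j$, give it a state with center $\tilde x$ and height $2^{-\Gamma'}h_j$. Compute its frame and put it in frame mode.

(B) Otherwise, for each $j$ in frame mode, let $h'_j=C\sigma_j+h_j(\eta_j+q_j(\tilde x))$. If $h'_j<h_j$, give $j$ a state with center $\tilde x$ and height $h'_j$. Then put all indices in cut mode.

The new centers and heights are valid by (6.4). We check that the new sections can be rounded. In (A), Lemma 2.1 shows that the new section is comparable with the old one. In (B), put $e=h'_j/h_j<1$. By (6.1), the second difference $S$ of $f_j/h_j$ at $\tilde x$ satisfies
$$S+e\approx|\dot y|^2+\sum_i\dot z_i^{k_i}+e$$
for increments with $|\dot u|\le\nu$. Both the new section and the box $|\dot y_i|\le e^{1/2}$, $|\dot z_i|\le e^{1/k_i}$ lie in this range after shrinking by a factor $\lesssim1$. So they are comparable. In either case, rounding takes polynomially many steps.

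It remains to count the rounds. A limiting index in cut mode would trigger (A). So every round of kind (B) has a limiting index $j$ in frame mode. For this index, (6.5) gives $h'_j\lesssim b_j$. By (6.2), its height after the round is at most $\kappa_4\rho h_j$, where $\kappa_4\lesssim1$ is independent of $\Gamma'$. Take $\Gamma'=1+\lceil\log\kappa_4\rceil$.

Let $t_1<t_2<\cdots$ be the values of $-\log h_j$ at which $j$ enters frame mode. Suppose that $t_r\in[a,b]$, and that $j$ is limiting in the round that ends this stay in frame mode. The next entry, if there is one, satisfies
$$t_{r+1}\ge1+\min\{b,\ t_r+\theta(t_r-a)\}.$$
Since $b-a\le2^{O(T)}$, this happens $O(T)$ times in each of the $O(n)$ intervals of Lemma 6.1. So there are $O(pnT)$ rounds of kind (B). At most $p$ rounds of kind (A) occur in succession. □

## 7 Appendix: LMI Representations of SDP Computations

In this section we prove Proposition 2.2. The first lemma uses facial reduction [8] in the form that underlies Ramana's dual [19, 20].

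**Lemma 7.1.** *Let $K_0=\{w:A(w)\succeq0\}$, where $A$ is affine of order $m$. Let $K_i$ be the set of minimizers of $c_i^Tw$ on $K_{i-1}$, and suppose that $K_s\ne\emptyset$. Then $K_s$ is the projection of the following system, in which $1\le t\le s(m+1)$, $S_t=\sum_{l<t}U_l$ and $Z_t=U_t+V_t+V_t^T$:*
$$A(w)\succeq0,\qquad U_t\succeq0,\qquad\begin{pmatrix}S_t&V_t\\V_t^T&\beta_tI\end{pmatrix}\succeq0,$$
$$\operatorname{Tr}[Z_tA(\cdot)]\equiv\begin{cases}c_i^T(\cdot)-c_i^Tw&\text{if }t=i(m+1),\\0&\text{otherwise.}\end{cases}$$

*Proof.* The identities of affine functions are linear equations in the variables. The block inequality holds for some $\beta_t$ exactly when $\operatorname{range}V_t\subset\operatorname{range}S_t$.

Take a solution of the system, and let $w'\in K_s$. We show by induction on $t$ that $A(w')U_t=0$, and that $w\in K_i$ when $t=i(m+1)$. The induction hypothesis gives $A(w')V_t=0$, so
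$$\operatorname{Tr}[Z_tA(w')]=\operatorname{Tr}[U_tA(w')]\ge0.$$
The left side is $0$ or $c_i^Tw'-c_i^Tw$. The latter is nonpositive because $w\in K_{i-1}$. So both sides vanish, which completes the induction.

Conversely, let $w\in K_s$. For $S\succeq0$, let $\mathcal F=\{Y\succeq0:YS=0\}$, and let $\Pi$ be the orthogonal projection onto $\ker S$. Every $Z$ in the dual cone $\mathcal F^*$ can be written as $U+V+V^T$, with
$$U=\Pi Z\Pi\succeq0,\qquad V=\tfrac12(I-\Pi)Z(I+\Pi).$$
Suppose that the current sum $S$ satisfies $K_{i-1}=A^{-1}(\mathcal F)$. This holds at the start, with $S=0$.

If the image of $A$ misses the relative interior of $\mathcal F$, separation [21, Theorem 11.2] gives $Z\in\mathcal F^*$ with $\operatorname{Tr}[ZA(\cdot)]\equiv0$ and $U\ne0$. Here the constant is zero because the image meets the cone $\mathcal F$. Adding $U$ to $S$ increases its rank and preserves $K_{i-1}=A^{-1}(\mathcal F)$. If the image meets the relative interior, take $Z=0$.

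After $m$ such steps, the image meets the relative interior. Conic duality now gives $Z\in\mathcal F^*$ with $\operatorname{Tr}[ZA(\cdot)]\equiv c_i^T(\cdot)-c_i^Tw$. Adding its $U$ to $S$ gives $K_i=A^{-1}(\mathcal F)$, and the construction continues. □

*Proof of Proposition 2.2.* A *gate* returns the value of an SDP that has an optimal solution, and whose data are inputs, rational constants or values of earlier gates. Arithmetic operations are gates. So is the test $a>0$, whose truth value is $\min\{t:0\le t\le1,\ a(1-t)\le0\}$.

Ramana [19] gives two explicit constructions of polynomial size. To each LMI $A_0+\sum x_iA_i\succeq0$, he associates an LMI $B_0+\sum y_iB_i\succeq0$ such that exactly one of the two is feasible. To each feasible SDP, he associates a dual that is infeasible if the SDP is unbounded, and otherwise attains the same value. Feasibility of the first LMI is therefore the value of the gate
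$$\min\Big\{t\in[0,1]:\ tA_0+\sum x_iA_i\succeq0,\quad(1-t)B_0+\sum y_iB_i\succeq0\Big\}.$$
Together with the dual, this expresses the extra operation of Definition 2.1 by gates.

The usual unrolling of a machine into a circuit [6, Chapter 18] now gives a list of polynomially many gates that does not depend on the input values. Branches become selections by computed bits. Each SDP is padded to a fixed size, and is replaced by a trivial one when its branch is not taken.

We combine the gates into one LMI and a list of objectives. Introduce a variable for each input, constant and gate value, and fix the first two kinds by equations. For each such variable $a$, introduce $a'$ with $a'\ge a^2$. Replace every product of a data entry $a$ and a decision variable $x$ by a new variable $y$, subject to
$$\begin{pmatrix}1&a&x\\a&a'&y\\x&y&\beta\end{pmatrix}\succeq0.$$
If $a'=a^2$, then $(a,-1,0)$ is a null vector, which forces $y=ax$. Conversely, $y=ax$ is feasible with $\beta=x^2$. The constraints and objective of each gate are now linear in the variables. Equate the value variable of each gate with its objective.

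Minimize the variables $a$ lexicographically, in the order of the computation, each followed by its $a'$. The true computation gives a feasible point. By induction, the earlier minimizations force the data and products of each gate to be correct, so its minimum is its true value. Lemma 7.1 turns this lexicographic problem into the required LMI. □
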